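# The Limits of Multiple Testing Correction for Kernel Interaction Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests for interaction among several variables resample one statistic once for each way of splitting the variables in two, and then combine the p-values. Rubenstein, Chwialkowski and Gretton (2016) replaced the Holm–Bonferroni correction by the largest p-value. We determine how much further the correction can be relaxed. First, we prove two lower bounds: no valid monotone rule improves on theirs, and their rule detects $s$-smooth interactions only at the estimation rate $n^{-s/(2s+1)}$, whichever translation-invariant kernel is used. Second, we show that the alternating sum of the ordered p-values is asymptotically exact for any number of variables. It rejects whenever their rule does, no test dominates it in local power, and it attains the minimax testing rate $n^{-2s/(4s+1)}$. For their three-variable wild bootstrap, if the null asserts independence of entire processes, even the smallest p-value is valid without correction.

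## 1 INTRODUCTION

A basic question about three or more random variables is whether they split into two independent groups. Sejdinovic et al. (2013) gave a kernel test for three variables, based on the Lancaster interaction and calibrated by permutation. Rubenstein et al. (2016) extended it to random processes using the wild bootstrap of Leucht and Neumann (2013). Liu et al. (2023) extended the permutation test to $d$ variables using the interaction of Streitberg (1990).

The null hypothesis is a union of $2^{d-1}-1$ sub-hypotheses, each with its own p-value. Sejdinovic et al. combine these by the Holm–Bonferroni method. Rubenstein et al. gain power with a "simple correction", which rejects when every p-value is at most $\alpha$. Liu et al. adopt the same rule.

This is the intersection–union rule (Berger, 1982). In classical parametric problems it is optimal among monotone tests (Lehmann, 1952; Laska and Meisner, 1989). Non-monotone tests can improve on it near the intersection of the sub-hypotheses (Liu and Berger, 1995; Miles and Chambaz, 2021), although Perlman and Wu (1999) dispute the value of such improvements.

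In this paper we show that for interaction tests the rule is again the best monotone one, but that monotonicity costs a power of $n$. The loss occurs away from the intersection, when two variables are dependent and a third modulates their dependence. We then construct a correction that removes the loss and cannot itself be improved.

The construction rests on a parity argument. The splits form a group under symmetric difference. When one split is true, translation by it pairs up all the others, and paired p-values agree asymptotically. An alternating sum cancels the pairs and leaves the true p-value, without identifying which split is true.

**OUTLINE:** Section 2 describes the tests and states the main results. Section 3 gives the resampling approximations. Section 4 constructs the examples, and Section 5 discusses the scope of the results. The theorems are proved in Section 6 and the two lemmas in the Supplementary material.

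## 2 INTERACTION TESTS

### 2.1 KERNEL NOTATION

We observe $S_1,\dots,S_n$ from a stationary process with $d\ge3$ components. Its marginal law is $P$, and the empirical law is $\hat P$. Component $i$ has a bounded kernel with a measurable, nonconstant feature map $\phi_i$ into a separable Hilbert space $\mathcal F_i$. When $d=3$ we write $S_t=(X_t,Y_t,Z_t)$, denote the population-centred features by $\bar x,\bar y,\bar z$, and put $C_{XY}=\mathbb E[\bar x\otimes\bar y]$.

We compute in the commutative algebra $\bigoplus_{A\subseteq[d]}\bigotimes_{i\in A}\mathcal F_i$. The product of components indexed by $A$ and $B$ is their tensor product, ordered by index, if $A\cap B=\emptyset$. It is zero otherwise. Let $[\cdot]$ extract the component indexed by $[d]$, and set
$$e(x)=\prod_{i=1}^d(1+\phi_i(x_i)),\qquad M(Q)=\mathbb E_Q\,e .$$
Since $M(Q)-1$ is nilpotent, $M(Q)^{-1}$ and $\log M(Q)$ are finite series.

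### 2.2 LANCASTER AND STREITBERG INTERACTIONS

Define
$$\kappa(Q)=[\log M(Q)],\qquad \Psi_Q(x)=[e(x)M(Q)^{-1}].$$
The kernel cumulant $\kappa$ embeds the Streitberg interaction, which is the Lancaster interaction when $d=3$ (Liu et al., 2023; Bonnier et al., 2023). Neither $\kappa$ nor $\Psi$ changes if a constant is added to a feature map, and $\mathbb E_Q\Psi_Q=0$. Expanding $\log(M(Q')M(Q)^{-1})$ gives
$$\kappa(Q')-\kappa(Q)=\mathbb E_{Q'}\Psi_Q+O(\|M(Q')-M(Q)\|^2),\tag{1}$$
with a constant depending only on $d$ and the kernel bounds. If $Q=Q_AQ_B$ factorises, then $M(Q)=M(Q_A)M(Q_B)$, and so
$$\kappa(Q)=0,\qquad \Psi_Q=\Psi_{Q_A}\otimes\Psi_{Q_B}.\tag{2}$$

### 2.3 TESTING PROCEDURE

A *split* $\pi=\{A,B\}$ is a partition of $[d]$ into two nonempty sets. There are $N=2^{d-1}-1$ splits. Write $P^\pi=P_AP_B$ and $\Psi_\pi=\Psi_{P^\pi}$. Let $\hat\Psi_\pi$ be the same function computed from $\hat P$. For $d=3$ we name a split after its singleton, so that
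$$\Psi_Z=(\bar x\otimes\bar y-C_{XY})\otimes\bar z .\tag{3}$$

We distinguish two null hypotheses, which coincide for i.i.d. data:

- $\mathcal H_0$: $P=P^\sigma$ for some split $\sigma$. This is the null of Rubenstein et al.
- $\mathcal H_0^{\rm proc}$: for some split $\sigma$, the two groups are independent as processes.

The statistic is $T=n\|\kappa(\hat P)\|^2$. For each split it is resampled in one of two ways.

*Wild bootstrap.* Let $W$ be a centred Gaussian process, independent of the data, with covariance $w_{tt'}=e^{-|t-t'|/l_n}$. Here $l_n\to\infty$ and $l_n=o(n)$. Put
$$T^*_\pi=\frac1n\Big\|\sum_tW_t\hat\Psi_\pi(S_t)\Big\|^2 .$$
For $d=3$ this is the bootstrap of Rubenstein et al., by (3). For $d\ge4$ we first subtract from $\hat\Psi_\pi(S_t)$ its sample mean.

*Permutation.* For i.i.d. data, $T^*_\pi$ is $T$ recomputed after uniformly permuting the time indices of one group of $\pi$.

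In both cases $p_\pi=\mathbb P^*(T^*_\pi\ge T)$, where $\mathbb P^*$ conditions on the data.

All processes satisfy the mixing assumption of Section 3.1. A null process is *non-degenerate* if the long-run covariance $\Sigma$ of $\Psi_P(S_t)$ is nonzero. Equivalently, $T$ does not converge to zero. We fix $\alpha\in(0,1)$.

### 2.4 MULTIPLE TESTING CORRECTIONS

Order the p-values as $p_{\min}=p_{(1)}\le\dots\le p_{(N)}=p_{\max}$. The simple correction rejects when $p_{\max}\le\alpha$. Since $N$ is odd, we may define
$$p_{\rm alt}=p_{(1)}-p_{(2)}+p_{(3)}-\dots+p_{(N)}.$$
Grouping consecutive terms in the two possible ways shows that $p_{\min}\le p_{\rm alt}\le p_{\max}$.

More generally, a *rule* is a Borel set $\mathcal R\subseteq(0,1]^N$ of p-value vectors that lead to rejection. It is *monotone* if lowering p-values never undoes a rejection. It is *valid* for a null hypothesis if $\limsup_n\mathbb P((p_\pi)_\pi\in\mathcal R)\le\alpha$ for each non-degenerate process satisfying that null.

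### 2.5 MAIN RESULTS

The alternating sum behaves as though the true split were known.

**Theorem 1.** *Let $d\ge3$, use either resampling scheme, and take a non-degenerate process with $P=P^\sigma$.*

*(a) $p_{\rm alt}-p_\sigma\to0$ in probability, and $p_{\rm alt}$ is asymptotically uniform on $[0,1]$.*

*(b) Suppose the data are i.i.d. For bounded $f$ with $\mathbb E_Pf=0$, let $P_{n,f}=(1+f/\sqrt n)P$. Let $\chi_n$ be any tests with $\limsup\mathbb E_P\chi_n\le\alpha$ and*
$$\liminf_n\ \mathbb E_{P_{n,f}}\big[\chi_n-\mathbf 1\{p_{\rm alt}\le\alpha\}\big]\ge0\quad\text{for all such }f.$$
*Then $\chi_n-\mathbf 1\{p_{\rm alt}\le\alpha\}\to0$ in probability, under $P$ and under every $P_{n,f}$.*

The three-variable wild bootstrap has a further property: one rejection is enough.

**Theorem 2.** *Let $d=3$ and use the wild bootstrap. For every non-degenerate process satisfying $\mathcal H_0^{\rm proc}$, $p_{\min}$ is asymptotically uniform on $[0,1]$.*

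We next identify the largest valid monotone rules.

**Theorem 3.** *Fix any kernels, and let $\mathcal R$ be monotone.*

*(a) For the wild bootstrap with $d=3$, validity for $\mathcal H_0$ implies $\mathcal R\subseteq\{p_{\max}\le\alpha\}$.*

*(b) For permutations and any $d\ge3$, validity for i.i.d. nulls implies $\mathcal R\subseteq\{p_{\max}\le\alpha\}$.*

*(c) For the wild bootstrap with $d=3$, validity for $\mathcal H_0^{\rm proc}$ implies $\mathcal R\subseteq\{p_{\min}\le\alpha\}$.*

To measure the gap between these rules, let $X,Y\in\{-1,1\}$ and let $Z$ lie on the circle $\mathbb R/\mathbb Z$. Let $\nu$ be the uniform law on the product space. Let $P_g$ have $\nu$-density
$$1+\big(\tfrac12+g(z)\big)xy .$$
The law $P_0$ factorises. For nonconstant $g$, the correlation of $X$ and $Y$ varies with $Z$. Fix $s>1/2$, write $g_j$ for the Fourier coefficients of $g$, and put
$$\mathcal G(\varepsilon)=\Big\{g:\ g_0=0,\ \|g\|_\infty\le\tfrac14,\ \sum_j|j|^{2s}|g_j|^2\le1,\ \|g\|_2\ge\varepsilon\Big\}.$$
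Fix $b\ge4$, and let $\mathcal P_b$ be the set of all factorising laws with $\nu$-density in $[1/b,b]$.

**Theorem 4.** *Suppose the data are i.i.d.*

*(a) Let $\varepsilon_n=o(n^{-s/(2s+1)})$. For either resampling scheme and every sequence of continuous translation-invariant kernels on the circle,*
$$\limsup_n\ \inf_{g\in\mathcal G(\varepsilon_n)}P_g(p_{\max}\le\alpha)\le\alpha .$$

*(b) Use the periodic Gaussian kernel with Fourier coefficients $e^{-j^2/J^2}$, where $J=n^{2/(4s+1)}$, and the wild bootstrap with $l_n=o(n/J)$. Let $p$ be $p_{\rm alt}$ or $p_{\min}$. If $\varepsilon_nn^{2s/(4s+1)}\to\infty$, then*
$$\sup_{P\in\mathcal P_b}|P(p\le\alpha)-\alpha|\to0,\qquad\inf_{g\in\mathcal G(\varepsilon_n)}P_g(p\le\alpha)\to1 .$$

*(c) If $\varepsilon_n=o(n^{-2s/(4s+1)})$, every test with asymptotic level $\alpha$ at $P_0$ has worst-case power at most $\alpha+o(1)$ over $\mathcal G(\varepsilon_n)$.*

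By Theorem 3, the lower bound (a) applies to every monotone rule that is valid for $\mathcal H_0$. Part (c) is the classical argument of Ingster (1987), included to show that (b) is optimal.

*Proof sketch.* Near $P_0$, the sub-tests for $X$ and $Y$ resample with $4/3$ times the true covariance. For them to reject, the signal must be comparable to the null *mean* of $T$. The sub-test for $Z$ only needs it to exceed the null *standard deviation*. Full proofs of all four theorems are in Section 6.

## 3 THE RESAMPLED STATISTICS

### 3.1 TEMPORAL DEPENDENCE

We assume that the $\beta$-mixing coefficients of $(S_t)$ satisfy $\sum_m m^2\beta(m)<\infty$. This follows from the condition $\beta(m)=o(m^{-6})$ of Rubenstein et al. The long-run covariance of a bounded function $U_t$ of $S_t$ is $\sum_{m\in\mathbb Z}\operatorname{Cov}(U_0,U_m)$.

For the wild bootstrap, let $\Sigma_\pi$ be the long-run covariance of $\Psi_\pi(S_t)$. For permutations, let it be the covariance of $\Psi_\pi$ under $P^\pi$. In either case **$\Sigma_\pi$ depends on $\pi$ only through $P^\pi$**, and $\Sigma_\sigma=\Sigma$ if $P^\sigma=P$.

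Let $V_\pi$ have the law of $\|\mathcal N(0,\Sigma_\pi)\|^2$, and put $F_\pi(q)=\mathbb P(V_\pi\ge q)$. The variable $V_\pi$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sigma_\pi$. It therefore increases stochastically with $\Sigma_\pi$ in the operator order $\preceq$, and has no atoms if $\Sigma_\pi\neq0$. Finally, put $G_n=n^{-1/2}\sum_t\Psi_P(S_t)$.

### 3.2 FIXED KERNELS

**Lemma 1.** *For a non-degenerate process satisfying $\mathcal H_0$, we have $T=\|G_n\|^2+o_P(1)$ and $G_n\Rightarrow\mathcal N(0,\Sigma)$. For every split $\pi$, true or false,*
$$p_\pi=F_\pi(T)+o_P(1).\tag{4}$$

*Proof.* See Supplementary material A.1, which follows the Hilbert space approach of Rubenstein et al.

### 3.3 KERNELS THAT VARY WITH $n$

**Lemma 2.** *Let $d=3$ and let the data be i.i.d. The law and the kernels may depend on $n$, with the kernels bounded by $1$. Put $h=\sqrt n\,\kappa(P)$ and $\gamma=\sqrt{l_n/n}$.*

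*(i) $T=\|h+G_n+O_P(n^{-1/2})\|^2$.*

*(ii) For the wild bootstrap, $V_\pi$ can be realised independently of the data so that*
$$T^*_\pi=V_\pi+O_P\big(\gamma+\gamma\|h\|+\gamma^2\|h\|^2\big).$$

*(iii) Let $U_1,\dots,U_n$ be independent, centred, uniformly bounded vectors with average covariance $\Gamma$. Fix $0<c<c'$. Uniformly for $q$ in a compact subset of $(0,\infty)$,*
$$\mathbb P\Big(\Big\|n^{-1/2}\sum_tU_t\Big\|^2\ge c'q\Big)\le\mathbb P\big(\|\mathcal N(0,\Gamma)\|^2\ge cq\big)+O(n^{-1/2}).$$
*The same holds with the two squared norms exchanged.*

*Proof.* See Supplementary material A.2.

## 4 EXAMPLES

In this section each variable takes two values with distinct features. Its centred features are then multiples of one vector. The p-values are therefore those of the linear kernel, whatever kernels are used, and each $\Sigma_\pi$ is a number.

### 4.1 STRONG PAIRWISE INTERACTION

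This example shows how conservative the simple correction can be. Let the data be i.i.d., with $X,Y$ fair signs of correlation $\rho$ and $Z$ an independent fair sign. For both schemes, $\Sigma_Z=1-\rho^2$ and $\Sigma_X=\Sigma_Y=1$. At $\rho=0.8$ and $\alpha=0.05$, the limiting rejection probability of $p_{\max}$ is
$$\mathbb P\big(|\mathcal N(0,1)|>1.96/0.6\big)\approx0.001 .$$
For $p_{\rm alt}$ it is $0.05$.

### 4.2 A MARKOV CHAIN

This example shows that under $\mathcal H_0$ the false sub-tests can instead reject far too often. Keep $(X_t,Y_t)$ as above, with $0<\rho<1$. Let $\xi_t$ be an independent stationary Markov chain on $\{-1,1\}$ that keeps its sign with probability $\eta\in(0,1)$. Set
$$Z_t=X_tY_t\xi_t .$$
Then $(S_t)$ is an eight-state Markov chain with positive transition probabilities. Since $\xi_t$ is a fair sign, $Z_t$ is independent of $(X_t,Y_t)$. By (3),
$$\Psi_X=\Psi_Y=\xi_t,\qquad\Psi_Z=(1-\rho^2)\xi_t-\rho(X_tY_t-\rho)\xi_t .$$
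The last term is serially uncorrelated, and is uncorrelated with $\xi$ at every lag. For the wild bootstrap this gives
$$\Sigma_X=\Sigma_Y=\sum_{m\in\mathbb Z}(2\eta-1)^{|m|}=\frac\eta{1-\eta},\qquad\Sigma_Z\ge\rho^2(1-\rho^2).$$
Thus $\Sigma_X/\Sigma_Z\to0$ as $\eta\to0$.

### 4.3 RARE EVENTS

For permutations the same behaviour occurs with i.i.d. data. Fix $\sigma=\{A,B\}$. Let all variables in $A$ equal $\xi$ and all variables in $B$ equal $\xi'$, where $\xi,\xi'$ are independent Bernoulli$(\theta)$ variables.

For a group of $m$ copies of $\xi$, the function $\Psi$ has mean zero, so it equals $c_m(\theta)(\xi-\theta)$. Here $c_m$ is a polynomial, and $c_m(0)=1$ because $M=1$ at $\theta=0$. The law $P^\sigma$ has two independent groups of this kind. Every other $P^\pi$ has three or four. By (2), as $\theta\to0$,
$$\Sigma_\sigma\sim\theta^2,\qquad\Sigma_\pi=O(\theta^3)\quad(\pi\ne\sigma).$$

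### 4.4 FOUR OR MORE VARIABLES

This example shows that Theorem 2 fails for every $d\ge4$. Let the data be i.i.d. Let the first three variables equal one fair sign, and let the others be independent fair signs. Then $\mathcal H_0^{\rm proc}$ holds and $\Psi_P=-2x_1x_4\cdots x_d$ almost surely, so $\Sigma=4$. For the split that isolates the first variable,
$$\Psi_\pi=x_1(x_2x_3-1)x_4\cdots x_d=0\quad\text{almost surely}.$$
By (4), the wild bootstrap gives $p_{\min}\to0$ in probability. Theorem 1 shows that $p_{\rm alt}$ remains asymptotically uniform.

## 5 DISCUSSION AND FUTURE RESEARCH

Within monotone rules, the scope for improving the correction of Rubenstein et al. depends on the null. Under $\mathcal H_0$ all three rejections are needed, and under $\mathcal H_0^{\rm proc}$ one suffices. The alternating sum is asymptotically exact under both.

Theorem 4(a) concerns the published statistic and its two published calibrations. It does not cover procedures that change either, for example by deleting diagonal terms or by bootstrapping $\Psi_{\hat P}$ directly. The alternating sum needs no such change and keeps every rejection of the existing tests.

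Its guarantee is asymptotic, whereas $p_{\max}$ with permutations is valid in finite samples. We have also excluded degenerate nulls. For permutations with fixed kernels, that exclusion can be removed by reverting to $p_{\max}$ when $T\le n^{-1/2}$, since (1) gives $T=O_P(1/n)$ at a degenerate i.i.d. null. The finite-sample accuracy of $p_{\rm alt}$ for large $d$ remains open.

## 6 PROOFS

**Proof of Theorem 1(a).** Write $\sigma=\{C,C^c\}$. For a split $\pi=\{A,A^c\}\neq\sigma$, define
$$\pi+\sigma=\{A\triangle C,\ (A\triangle C)^c\}.$$
This is a split because $A\notin\{C,C^c\}$. It differs from $\pi$ and from $\sigma$ because $C$ and $A$ are nonempty proper subsets. Also $(\pi+\sigma)+\sigma=\pi$. The splits other than $\sigma$ therefore fall into pairs.

Since $P=P_CP_{C^c}$, the law $P^\pi$ is the product of the marginals on
$$A\cap C,\quad A^c\cap C,\quad A\cap C^c,\quad A^c\cap C^c .$$
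Replacing $A$ by $A\triangle C$ exchanges the first two sets and fixes the last two. Hence $P^{\pi+\sigma}=P^\pi$, and so $F_{\pi+\sigma}=F_\pi$.

Deleting two equal entries from a list does not change its ordered alternating sum. Indeed, they can be placed next to each other, where they cancel, and later entries move by two places. Thus
$$\operatorname{alt}\big((F_\pi(q))_\pi\big)=F_\sigma(q)\quad\text{for all }q.\tag{5}$$
The ordered alternating sum is Lipschitz, so (4) gives $p_{\rm alt}=F_\sigma(T)+o_P(1)=p_\sigma+o_P(1)$. Finally $T\Rightarrow V_\sigma$ and $F_\sigma$ is continuous, so $F_\sigma(T)$ is asymptotically uniform. ∎

**Proof of Theorem 1(b).** We use Stein's (1956) argument for convex acceptance regions. Choose $c>0$ with $F_\sigma(c^2)=\alpha$. By part (a),
$$\mathbf 1\{p_{\rm alt}\le\alpha\}-\mathbf 1\{\|G_n\|>c\}\to0\quad\text{in }P\text{-probability}.$$
From any subsequence, extract one along which $(G_n,\chi_n)\Rightarrow(G,\chi)$ under $P$. Put $I=\mathbf 1\{\|G\|>c\}$.

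Take $f=\theta\langle v,\Psi_P\rangle$ with $\|v\|=1$ and $\theta>0$. The likelihood ratio of the sample is
$$\exp\big(\theta\langle v,G_n\rangle-\tfrac12\mathbb E_Pf^2+o_P(1)\big).$$
Its second moment is at most $\exp(\mathbb E_Pf^2)$, so it is uniformly integrable. The assumption on power therefore passes to the limit. Since $I=1$ on $\{\langle v,G\rangle>c\}$,
$$0\le\mathbb E\big[(\chi-I)e^{\theta(\langle v,G\rangle-c)}\big]\le1-\mathbb E\big[(1-\chi)\mathbf 1\{\langle v,G\rangle>c\}e^{\theta(\langle v,G\rangle-c)}\big].$$
Letting $\theta\to\infty$ shows that $\chi=1$ almost surely on $\{\langle v,G\rangle>c\}$. A countable dense set of unit vectors then gives $\chi\ge I$.

As $\mathbb E\chi\le\alpha=\mathbb EI$, we have $\chi=I$. Hence $\mathbb E_P|\chi_n-\mathbf 1\{\|G_n\|>c\}|\to0$. The second-moment bound holds for every bounded $f$, so Cauchy–Schwarz transfers the conclusion to $P_{n,f}$. ∎

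**Proof of Theorem 2.** Suppose that the process $(Z_t)$ is independent of $(X_t,Y_t)$. Then $C_{XZ}=C_{YZ}=0$, and (3) gives
$$\Psi_X=\Psi_Y=\bar x\otimes\bar y\otimes\bar z=\Psi_Z+C_{XY}\otimes\bar z .$$
Given the whole process $Z$, the vector $\Psi_Z(S_t)$ has mean zero. The two summands are therefore uncorrelated at every lag, and $\Sigma_X=\Sigma_Y\succeq\Sigma_Z$. It follows that
$$\min\{F_X,F_Y,F_Z\}=F_Z.\tag{6}$$
By (4), $p_{\min}=F_Z(T)+o_P(1)$, which is asymptotically uniform. ∎

**Proof of Theorem 3.** The p-values in these settings are positive. For permutations this follows from the identity permutation. For the three-variable wild bootstrap, $T^*_\pi$ is conditionally unbounded unless all $\hat\Psi_\pi(S_t)$ vanish, in which case $T=0$.

For (a) and (b), suppose that $r\in\mathcal R$ has $r_\sigma>\alpha$. Choose $a\in(\alpha,r_\sigma)$. Sections 4.2 and 4.3 give non-degenerate nulls with true split $\sigma$ for which all ratios $\Sigma_\pi/\Sigma_\sigma$, $\pi\ne\sigma$, are arbitrarily small. Define $q$ by $F_\sigma(q)=a$. For small enough ratios, $F_\pi(q)<r_\pi$ for every $\pi$. Monotonicity and (4) then give
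$$\liminf_n\mathbb P\big((p_\pi)_\pi\in\mathcal R\big)\ge\lim_n\mathbb P(T\ge q)=a>\alpha ,$$
which contradicts validity.

For (c), suppose that $r\in\mathcal R$ has $\min_\pi r_\pi>\alpha$. Take i.i.d. triples of independent fair signs, for which the three $F_\pi$ coincide. The same argument applies with $a\in(\alpha,\min_\pi r_\pi)$. ∎

**Proof of Theorem 4.** As in Section 4, we may use linear kernels on $X$ and $Y$. Write the kernel on $Z$ as $\sum_j\lambda_je^{2\pi ij(z-z')}$, where $\lambda_j=\lambda_{-j}\ge0$. Removing the constant term and rescaling do not change the p-values, so assume $\lambda_0=0$ and $\sum_j\lambda_j=1$.

The feature map $\phi$ then has unit norm and $\int\phi=0$. The operator $\Lambda=\int\phi\otimes\phi$ has eigenvalues $\lambda_j$. Under $P_g$ we have $C_{XY}=1/2$ and $C_{XZ}=C_{YZ}=0$. Consequently $\kappa=\int g\phi$ and
$$\|h\|^2=n\sum_j\lambda_j|g_j|^2,\qquad\Psi_X=\Psi_Y=xy\,\phi(z),\qquad\Psi_Z=(xy-\tfrac12)\phi(z)=\Psi_{P_g}+\kappa.\tag{7}$$

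*Part (a).* Let $K=\lfloor\varepsilon_n^{-1/s}\rfloor$. Some $j\in\{1,\dots,K\}$ has $\lambda_j\le1/(2K)$. Take $g(z)=\sqrt2\,\varepsilon_n\cos(2\pi jz)$. For large $n$ this lies in $\mathcal G(\varepsilon_n)$, and
$$\|h\|^2\le n\varepsilon_n^{2+1/s}\to0 .$$

Fix $a\in(\alpha,1)$. Let $V=\|\mathcal N(0,\Lambda)\|^2$, and define $q=q_n$ by $\mathbb P(V\ge q)=a$. Since $\mathbb EV=1$, we have $q\le1/a$. Moreover,
$$1-a\le e\,\mathbb Ee^{-V/q}=e\prod_j(1+2\lambda_j/q)^{-1/2}\le e(1+2/q)^{-1/2}.$$
So $q$ stays in a compact subset of $(0,\infty)$, whatever the kernels.

By (7), $\Sigma\preceq\int(\frac34-g)\,\phi\otimes\phi\preceq0.8\Lambda$ for large $n$. Parts (i) and (iii) of Lemma 2 give
$$P_g(T>0.9q)\le\mathbb P(0.8V\ge0.8q)+o(1)=a+o(1).\tag{8}$$
We claim that for both schemes
$$\mathbb P^*(T_X^*\ge0.9q)\ge a-o_P(1).\tag{9}$$
For the wild bootstrap this follows from Lemma 2(ii), because $\Sigma_X=\Lambda-\kappa\otimes\kappa$ and $\|\kappa\|\to0$.

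For a permutation $\tau$, we have $T_X^*=n^{-1}\|\sum_tX_{\tau(t)}b_t\|^2$. Here $b_t$ is the product of the empirically centred $Y_t$ and $\phi(Z_t)$, minus the sample mean of these products. Thus $\sum_tb_t=0$ and $\max_t\|b_t-Y_t\phi(Z_t)\|=O_P(n^{-1/2})$.

We generate the permuted signs by the coupling of Hájek (1960). Draw i.i.d. fair signs $\xi_t$, and flip a uniformly chosen subset of the surplus sign until the counts match those of the $X_t$. The differences $D_t=X_{\tau(t)}-\xi_t$ are conditionally exchangeable, with $\mathbb E^*D_1^2=O_P(n^{-1/2})$. Since $\sum_tb_t=0$,
$$\frac1n\mathbb E^*\Big\|\sum_tD_tb_t\Big\|^2=\big(\mathbb E^*D_1^2-\mathbb E^*D_1D_2\big)\frac1n\sum_t\|b_t\|^2=o_P(1).$$
Hence $T_X^*=\|n^{-1/2}\sum_t\xi_tY_t\phi(Z_t)\|^2+o_P(1)$. Apply Lemma 2(iii) conditionally, with $\Gamma=n^{-1}\sum_t\phi(Z_t)\otimes\phi(Z_t)$. This operator has trace $1$, and $\|\Gamma-\Lambda\|_{HS}=O_P(n^{-1/2})$. The coupling (12) in Section A.2 now gives (9).

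By (9), outside an event of vanishing probability, $p_X\le\alpha$ forces $T>0.9q$. Thus (8) gives $\limsup P_g(p_{\max}\le\alpha)\le a$. Let $a\downarrow\alpha$.

*Part (b).* Put $\delta=J^{-1/2}$. Then $\|\Lambda\|_{op}\asymp\delta^2$, $\|\Lambda\|_{HS}\asymp\delta$ and $\gamma=o(\delta)$.

Let $P$ have density in $[1/b,b]$, and let $\Psi$ be any of $\Psi_P,\Psi_X,\Psi_Y,\Psi_Z$. The function $\Psi-xy\phi(z)$ is a sum of terms that each omit a variable. For every $v$, their projections on $v$ are $\nu$-orthogonal to $xy\langle v,\phi(z)\rangle$. Therefore
$$\operatorname{Var}_P\langle v,\Psi\rangle\ge b^{-1}\operatorname{Var}_\nu\langle v,\Psi\rangle\ge b^{-1}\langle\Lambda v,v\rangle .$$
Also $|\langle v,\Psi\rangle|\le C(|\langle v,\phi(z)\rangle|+\mathbb E_P|\langle v,\phi(Z)\rangle|)$. So $\Sigma$ and all the $\Sigma_\pi$ lie between fixed positive multiples of $\Lambda$.

By Lyapunov's theorem, each $V_\pi$ is asymptotically normal, with mean $\operatorname{tr}\Sigma_\pi$ and variance $2\operatorname{tr}\Sigma_\pi^2\asymp\delta^2$. When $\|h\|$ is bounded, Lemma 2(ii) gives $T^*_\pi-V_\pi=o_P(\delta)$. Thus (4) holds along every sequence of such laws with $\|h\|$ bounded.

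For the level, take any sequence in $\mathcal P_b$, and put $H(x,x')=\langle\Psi_P(x),\Psi_P(x')\rangle$. Since $h=0$, Lemma 2(i) gives
$$T=\operatorname{tr}\Sigma+\frac2n\sum_{t<t'}H(S_t,S_{t'})+O_P(n^{-1/2}).$$
Theorem 1 of Hall (1984) applies to symmetric degenerate kernels $H$ depending on $n$. It states that $\sum_{t<t'}H(S_t,S_{t'})$ is asymptotically centred normal with variance $n^2\mathbb EH^2/2$, provided that
$$\frac{\mathbb EH_2^2+n^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0,\qquad H_2(x,x')=\mathbb E[H(S_1,x)H(S_1,x')].$$
Here $\mathbb EH^2=\operatorname{tr}\Sigma^2\asymp J^{-1}$ and $\mathbb EH_2^2=\operatorname{tr}\Sigma^4=O(J^{-3})$. Boundedness gives $\mathbb EH^4=O(J^{-1})$. The ratio is $O(1/J+J/n)\to0$.

So $T$ and $V_\sigma$ have the same normal approximation, and $F_\sigma(T)$ is asymptotically uniform. Equations (4), (5) and (6) prove the assertion about the level.

For the power, take any sequence $g\in\mathcal G(\varepsilon_n)$. We have $\sum_{|j|>J}|g_j|^2\le J^{-2s}=o(\varepsilon_n^2)$, while $\lambda_j\ge c/J$ for $0<|j|\le J$. By (7),
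$$\|h\|^2\ge c'n\varepsilon_n^2/J.\tag{10}$$
Hence $\|h\|^2/\delta\to\infty$. After passing to a subsequence, there are two cases.

If $\|h\|\to\infty$, Lemma 2 gives $T=\|h\|^2(1+o_P(1))$ and $T^*_\pi=o_P(\|h\|^2)$. All three p-values tend to zero in probability.

If $\|h\|$ is bounded, then $\langle h,G_n\rangle$ and $\|G_n\|^2$ have variance $O(\delta^2)$. Thus
$$T=\operatorname{tr}\Sigma+\|h\|^2+O_P(\delta).$$
By (7), $\Sigma_Z=\Sigma$, so $F_Z(T)\to0$ in probability. Also $F_X=F_Y$. Equation (4) gives $p_{\min}\le p_{\rm alt}=F_Z(T)+o_P(1)\to0$.

The first case also shows that the exponent in (a) is sharp for the wild bootstrap. With $J=n^{1/(2s+1)}$ and $\varepsilon_nn^{s/(2s+1)}\to\infty$, inequality (10) gives $\|h\|\to\infty$.

*Part (c).* Let $K=\lfloor\varepsilon_n^{-1/s}\rfloor$. For independent fair signs $\omega_j$, put
$$g_\omega(z)=\varepsilon_n\sqrt{2/K}\sum_{j=1}^K\omega_j\cos(2\pi jz).$$
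Since $s>1/2$, these functions lie in $\mathcal G(\varepsilon_n)$ for large $n$. The one-observation likelihood ratios of $P_g$ and $P_{g'}$ have inner product $1+\frac43\int gg'$ in $L^2(P_0)$. The likelihood ratio of the $n$-sample mixture over $\omega$ therefore has second moment
$$\mathbb E\Big(1+\tfrac43\int g_\omega g_{\omega'}\Big)^n\le\cosh^K\!\Big(\frac{4n\varepsilon_n^2}{3K}\Big)\le\exp\Big(\frac{8n^2\varepsilon_n^4}{9K}\Big)\to1 .$$
The total variation distance between the mixture and $P_0^{\otimes n}$ tends to zero, which proves (c). ∎

## A SUPPLEMENTARY MATERIAL

### A.1 PROOF OF LEMMA 1

*The statistic.* A bounded centred Hilbert-valued function $U_t$ of $S_t$ satisfies $|\mathbb E\langle U_0,U_m\rangle|\le C\beta(m)$. Hence $M(\hat P)-M(P)=O_P(n^{-1/2})$. By (1),
$$\sqrt n\,\kappa(\hat P)=\sqrt n\,\kappa(P)+G_n+O_P(n^{-1/2}).\tag{11}$$
The first term on the right vanishes under $\mathcal H_0$. By Theorem 1.1 of Dehling et al. (2015), such functions $U_t$ satisfy the central limit theorem, with their long-run covariance, if $\sum_m\beta(m)^{1/2}<\infty$. Our assumption implies this by Cauchy–Schwarz.

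It remains to show that the conditional law of $T^*_\pi$ converges weakly, in probability, to that of $V_\pi$. The survival functions then converge uniformly on $[\eta,\infty)$ for each $\eta>0$, even if $\Sigma_\pi=0$. Since the limit of $T$ has no atom at zero, (4) follows.

*Wild bootstrap.* We have $\hat\Psi_\pi(x)-\Psi_\pi(x)=[e(x)D]$, where
$$D=M(\hat P^\pi)^{-1}-M(P^\pi)^{-1}=O_P(n^{-1/2}).$$
For bounded vectors $a_t$, we have $\mathbb E^*\|n^{-1/2}\sum_tW_ta_t\|^2\le Cl_n$. We may therefore replace the vectors being bootstrapped by $U_t=\Psi_\pi(S_t)-\mathbb E_P\Psi_\pi$, changing the normalised sum by $O_P(\sqrt{l_n/n})$. For $d=3$ this uses $\mathbb E_P\Psi_\pi=\kappa(P)=0$. For $d\ge4$ it uses the fact that the subtracted sample mean is $\mathbb E_P\Psi_\pi+O_P(n^{-1/2})$.

Given the data, $G^*=n^{-1/2}\sum_tW_tU_t$ is Gaussian with covariance
$$\hat\Sigma=\frac1n\sum_{t,t'}w_{tt'}U_t\otimes U_{t'} .$$
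For fixed $v,v'$, dominated convergence gives $\mathbb E\langle\hat\Sigma v,v'\rangle\to\langle\Sigma_\pi v,v'\rangle$.

Expand the variance of $\langle\hat\Sigma v,v'\rangle$ into products of two covariances and fourth cumulants. The products contribute $O(n^{-2}\sum_{t,t'}w_{tt'})=O(l_n/n)$. Each cumulant is $O(\beta(m))$, where $m$ is the largest gap between its ordered time indices and $\beta(0):=1$. The cumulants thus contribute $O(n^{-1}\sum_m(m+1)^2\beta(m))$. Both contributions vanish, so the finite-dimensional conditional laws converge.

Let $\Pi_k$ project onto the orthogonal complement of the first $k$ vectors of an orthonormal basis. Uniformly in $n$,
$$\mathbb E\|\Pi_kG^*\|^2\le\sum_{m\in\mathbb Z}|\mathbb E\langle\Pi_kU_0,\Pi_kU_m\rangle| .$$
The right side tends to zero as $k\to\infty$, by dominated convergence. This completes the wild bootstrap case.

*Permutations.* For bounded vectors with $\sum_ta_t=0$ and $\sum_tb_t=0$, the sum $n^{-1/2}\sum_ta_t\otimes b_{\tau(t)}$ has conditional mean zero. Its conditional covariance is $n/(n-1)$ times the tensor product of the two empirical covariances.

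Apply this first to the empirically centred functions $e$ of the two groups. It shows that $M$ of the permuted empirical law is $M(\hat P^\pi)+O_P(n^{-1/2})$. By (1) and (2),
$$T^*_\pi=\Big\|n^{-1/2}\sum_t\Psi_{\hat P_A}(S_t)\otimes\Psi_{\hat P_B}(S_{\tau(t)})\Big\|^2+o_P(1).$$
By the law of large numbers, the conditional covariance of this normalised sum converges in trace norm to
$$\operatorname{Cov}\Psi_{P_A}\otimes\operatorname{Cov}\Psi_{P_B}=\Sigma_\pi .$$
This controls the projections $\Pi_k$.

By Hoeffding (1951), a permutation sum $\sum_tc_{t,\tau(t)}$ with bounded entries and variance of order $n$ is asymptotically normal. This applies to every one-dimensional projection with positive limiting variance. The other projections tend to zero, and the claim follows. ∎

### A.2 PROOF OF LEMMA 2

(i) The constants in (11) depend only on the kernel bounds when the data are i.i.d.

(ii) Let $\Gamma,\Gamma'$ be covariance operators with decreasing eigenvalues $\mu_j,\mu_j'$, and let $\zeta_j$ be independent standard normal variables. The Hoffman–Wielandt inequality (Bhatia and Elsner, 1994) states that $\sum_j(\mu_j-\mu'_j)^2\le\|\Gamma-\Gamma'\|_{HS}^2$. Hence
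$$\mathbb E\Big(\sum_j\mu_j\zeta_j^2-\sum_j\mu_j'\zeta_j^2\Big)^2\le(\operatorname{tr}\Gamma-\operatorname{tr}\Gamma')^2+2\|\Gamma-\Gamma'\|_{HS}^2.\tag{12}$$

Now $\mathbb E_P\Psi_\pi=h/\sqrt n$ by (3). In the notation of Section A.1,
$$n^{-1/2}\sum_tW_t\hat\Psi_\pi(S_t)=G^*+O_P\big(\gamma(1+\|h\|)\big).$$
Furthermore,
$$\hat\Sigma-\Sigma_\pi=\frac1n\sum_t(U_t\otimes U_t-\Sigma_\pi)+\frac1n\sum_{t<t'}w_{tt'}(U_t\otimes U_{t'}+U_{t'}\otimes U_t).$$
The summands are bounded, centred and mutually orthogonal in $L^2$, and so are their traces. Both $\|\hat\Sigma-\Sigma_\pi\|_{HS}$ and $\operatorname{tr}(\hat\Sigma-\Sigma_\pi)$ are therefore $O_P(\gamma)$.

Apply (12) conditionally on the data, taking the $\zeta_j$ to be the standardised coordinates of $G^*$, completed by independent normal variables. This gives $\|G^*\|^2=V_\pi+O_P(\gamma)$, with $V_\pi$ independent of the data. Since $\|G^*\|=O_P(1)$, expanding the squared norm proves (ii).

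(iii) Choose a smooth $\psi$ with $\mathbf 1_{[c',\infty)}\le\psi\le\mathbf 1_{[c,\infty)}$. The map $v\mapsto\psi(\|v\|^2/q)$ has a third derivative bounded uniformly in $v$ and in the permitted $q$.

Following Lindeberg, replace the $U_t$ one at a time by Gaussian vectors with the same covariances. The first- and second-order Taylor terms agree in expectation, and each remainder is $O(n^{-3/2})$. The expectations of $\psi(\|\cdot\|^2/q)$ for the two sums thus differ by $O(n^{-1/2})$, which gives both inequalities. ∎
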